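\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bd}{\bm{d}}
\newcommand{\bc}{\bm{c}}
\DeclareMathOperator{\img}{img}

\title{A Short Proof and a Correction of the ADMM Convergence Theorem for Grain Boundary Energy Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the convergence theorem of Wu, Zhang and Xiang for an alternating direction method of multipliers (ADMM) that minimizes a nonconvex grain boundary energy with a geometrically increasing penalty parameter. Assuming bounded multipliers, their theorem asserts that the iterates converge, that the limit is feasible, that the multipliers converge, and that the limiting pair is stationary. We prove the first two assertions, together with a geometric rate, in a few lines from one triangular linear system. The theorem cannot be proved in full, because the last two assertions are false. Both fail for the twist boundary studied by those authors when the iteration starts from zero. We show that they hold together exactly when the step multiplied by the penalty parameter tends to zero. We also show that bounded multipliers converge for all but finitely many values of the penalty growth factor.
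\end{abstract}

\section{Introduction}

A low angle grain boundary consists of arrays of dislocations whose densities are constrained by Frank's formula. In Ref.~\cite{ZGX}, the dislocation structure is selected by minimizing the boundary energy under this linear constraint. The energy is nonconvex and has one term for each Burgers vector, which suggests a multi-block form of the alternating direction method of multipliers (ADMM) \cite{Boyd}. Such methods can diverge even for convex problems \cite{CHYY}, and the nonconvex theory of Ref.~\cite{WYZ} needs a range condition that Frank's formula does not provide.

In Ref.~\cite{WZX}, Wu, Zhang and Xiang proposed multiplying the penalty parameter $\rho^{(k)}$ by a fixed $\beta>1$ after every iteration. Their main result \cite[Theorem 1]{WZX} states that if the multipliers $w^{(k)}$ are bounded, then
\begin{enumerate}
\item[(a)] the iterates $\bu^{(k)}$ converge to a point $\bu^\star$;
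\item[(b)] $\bu^\star$ is feasible;
\item[(c)] the multipliers converge to some $w^\star$;
\item[(d)] $(\bu^\star,w^\star)$ is a stationary point of the augmented Lagrangian.
\end{enumerate}
Their argument, which is the only one we know of, estimates the change of the augmented Lagrangian in each part of an iteration.

We prove (a) and (b) under the same hypothesis by a shorter argument that does not estimate the augmented Lagrangian at all. The first-order conditions of one sweep form an invertible triangular system for the scaled step $\bd^{(k)}=\rho^{(k)}(\bu^{(k+1)}-\bu^{(k)})$. Solving it shows that the steps are $O(\beta^{-k})$.

\emph{We do not prove (c) and (d) as stated, because both are false.} Our counterexample uses the energy, the three Burgers vectors and the material constants of an example in Ref.~\cite{WZX}. In place of these two assertions, we prove that they hold together if and only if $\bd^{(k)}\to\bm0$. This is therefore the weakest extra hypothesis that restores the whole theorem. We also prove (c) without it for all but finitely many $\beta$.

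The ingredients have precedents. The triangular system appears in the proof of \cite[Proposition 2]{WZX}, where it is used to bound the multipliers; we apply it directly to the iterates. Chan, Wang and Elgendy \cite{CWE} deduced convergence of two-block plug-and-play ADMM from geometrically decaying steps, assuming bounded gradients; see also Ref.~\cite{GC}. For robust principal component analysis, Lin, Chen and Ma \cite[Theorem 3]{LCM} showed that the iteration can miss the solution when $\sum_k1/\rho^{(k)}<\infty$. Our counterexample to (d) rests on the same mechanism.

Section~\ref{sec:problem} recalls the minimization problem. Section~\ref{sec:admm} states the algorithm and proves the corrected convergence theorem. Section~\ref{sec:counter} gives the counterexample, and Section~\ref{sec:concl} summarizes the results. No result from the cited papers is used in the proofs.

\section{Constrained minimization problem}\label{sec:problem}

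We use the dimensionless formulation of Ref.~\cite{WZX}. The boundary is the $xy$ plane, with normal $\bm n=(0,0,1)^\T$, misorientation angle $\theta$ and unit rotation axis $\bm a$. The Burgers vectors $\bm b^{(j)}=(b_{j1},b_{j2},b_{j3})^\T$, $j=1,\dots,J$, have a common length $b>0$. The $j$-th dislocation array is described by $\bu_j\in\R^2$, and $\bu=(\bu_1,\dots,\bu_J)$. The problem is
\begin{equation}\label{eq:cp}
\min\ f(\bu):=\sum_{j=1}^Jf_j(\bu_j)\qquad\text{s.t.}\qquad A\bu:=\sum_{j=1}^JA_j\bu_j=\bc,
\end{equation}
where
\[
A_j=\begin{bmatrix}\bm b^{(j)}&\bm0\\ \bm0&\bm b^{(j)}\end{bmatrix}\in\R^{6\times2},
\qquad
\bc=(0,-\theta a_3,\theta a_2,\theta a_3,0,-\theta a_1)^\T.
\]
Thus $A_i^\T A_j=(\bm b^{(i)}\cdot\bm b^{(j)})I_2$, and in particular $A_j^\T A_j=b^2I_2$.

Let $\ell_j=(-b_{j2},b_{j1})^\T/b$, so that $\ell_j^\T x=(x\times\bm n)\cdot\bm b^{(j)}/b$ for $x$ in the boundary plane. The energy of the $j$-th array is
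\begin{equation}\label{eq:f}
f_j(x)=b\,(1-\nu q^2)\,s\Lambda,\qquad
s=\sqrt{\|x\|^2+\epsilon},\quad q=\frac{\ell_j^\T x}{s},\quad \Lambda=\log\frac1{r_gs}.
\end{equation}
Here $\nu$ is the Poisson ratio, $r_g>0$ is a core parameter, and $\epsilon>0$ makes $f_j$ smooth on all of $\R^2$.

\section{ADMM algorithm and convergence analysis}\label{sec:admm}

\subsection{ADMM algorithm}

The augmented Lagrangian of problem~\eqref{eq:cp} is
\[
L_\rho(\bu,w)=f(\bu)+w^\T(A\bu-\bc)+\frac\rho2\|A\bu-\bc\|^2 .
\]
For every $\rho$, its stationary points are the solutions of
\begin{equation}\label{eq:kkt}
A\bu=\bc,\qquad \nabla f(\bu)+A^\T w=\bm0 .
\end{equation}

\begin{algorithm}[Modified ADMM of Ref.~\cite{WZX}]\label{alg}
Choose $\bu^{(0)}$, $w^{(0)}$, $\rho^{(0)}>0$ and $\beta>1$. For $k=0,1,\dots$, compute
\begin{align*}
\bu_j^{(k+1)}&\in\arg\min_{\bu_j}L_{\rho^{(k)}}\bigl(\bu_{i<j}^{(k+1)},\bu_j,\bu_{i>j}^{(k)},w^{(k)}\bigr),\qquad j=1,\dots,J,\\
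w^{(k+1)}&=w^{(k)}+\rho^{(k)}(A\bu^{(k+1)}-\bc),\\
\rho^{(k+1)}&=\beta\rho^{(k)}.
\end{align*}
\end{algorithm}

As in the analysis of Ref.~\cite{WZX}, the subproblems are solved exactly. They have minimizers because $f_j(x)=o(\|x\|^2)$ at infinity and $A_j^\T A_j=b^2I_2$. Any minimizer may be chosen. We write
\[
\bd^{(k)}:=\rho^{(k)}\bigl(\bu^{(k+1)}-\bu^{(k)}\bigr).
\]

\subsection{Convergence analysis: Main results}

\begin{theorem}\label{thm:main}
Suppose that the multipliers $w^{(k)}$ generated by Algorithm~\ref{alg} are bounded.

(I) The iterates converge to a feasible point $\bu^\star$, and $\|\bu^{(k)}-\bu^\star\|=O(\beta^{-k})$.

(II) The multipliers converge to a limit $w^\star$ for which $(\bu^\star,w^\star)$ is a stationary point of $L_\rho$ if and only if $\bd^{(k)}\to\bm0$.
\end{theorem}

The next result concerns assertion (c) alone. It is not needed for Theorem~\ref{thm:main}.

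\begin{proposition}[Convergence of the multipliers]\label{pro:w}
There is a finite set $E$, depending only on $A$, such that if $\beta\notin E$ and the multipliers are bounded, then they converge.
\end{proposition}

\begin{remark}
Neither the condition $\bd^{(k)}\to\bm0$ nor the exceptional set $E$ can be removed; see Theorem~\ref{thm:counter} in Section~\ref{sec:counter}.
\end{remark}

\subsection{Convergence analysis: Proofs}

We need one property of the energy and one description of a sweep.

\begin{lemma}\label{le:growth}
There is a constant $C$ such that $\|\nabla f(\bu)\|\le C(1+\|\bu\|)$ for all $\bu$.
\end{lemma}

\begin{proof}
Since $\nabla s=x/s$ and $s\nabla q=\ell_j-qx/s$, Eq.~\eqref{eq:f} gives
\begin{equation}\label{eq:grad}
\frac1b\nabla f_j(x)=\bigl[(1+\nu q^2)\Lambda-1+\nu q^2\bigr]\frac xs-2\nu q\Lambda\,\ell_j .
\end{equation}
Here $|q|\le1$ and $\|x/s\|\le1$. As $s\ge\sqrt\epsilon$, the factor $|\Lambda|$ is at most a constant times $\log(2+\|x\|)$.
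\end{proof}

Let $Z$ be the block lower triangular matrix with blocks $Z_{ji}=A_j^\T A_i$ for $i\le j$. Its diagonal blocks are $b^2I_2$, so it is invertible. To include $k=0$ in the formulas below, set $w^{(-1)}:=w^{(0)}-\beta^{-1}\rho^{(0)}(A\bu^{(0)}-\bc)$.

\begin{lemma}\label{le:sweep}
Let $v^{(k)}:=(1+\beta)w^{(k)}-\beta w^{(k-1)}$. For all $k\ge0$,
\begin{align}
Z\bd^{(k)}&=-\nabla f(\bu^{(k+1)})-A^\T v^{(k)},\label{eq:key}\\
w^{(k+1)}&=v^{(k)}+A\bd^{(k)}.\label{eq:w}
\end{align}
\end{lemma}

\begin{proof}
The updates of $w$ and $\rho$ give $v^{(k)}=w^{(k)}+\rho^{(k)}(A\bu^{(k)}-\bc)$, and hence Eq.~\eqref{eq:w}. The first-order condition of the $j$-th subproblem then reads
\[
\nabla f_j(\bu_j^{(k+1)})+A_j^\T\Bigl(v^{(k)}+\sum_{i\le j}A_i\bd_i^{(k)}\Bigr)=\bm0,
\]
which is the $j$-th block row of Eq.~\eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part I]
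The sequence $v^{(k)}$ is bounded. By Eq.~\eqref{eq:key} and Lemma~\ref{le:growth}, there is a constant $K$ such that
\begin{equation}\label{eq:step}
\|\bu^{(k+1)}-\bu^{(k)}\|\le K\beta^{-k}\bigl(1+\|\bu^{(k+1)}\|\bigr).
\end{equation}
Fix $N$ with $K\sum_{k\ge N}\beta^{-k}\le\frac12$, and let $m_n=\max_{N\le k\le n}\|\bu^{(k)}\|$. Summing Eq.~\eqref{eq:step} gives $m_n\le\|\bu^{(N)}\|+\frac12(1+m_n)$, so the iterates are bounded. By Eq.~\eqref{eq:step} again, the steps are $O(\beta^{-k})$. Hence $\bu^{(k)}$ converges to some $\bu^\star$ at the stated rate. Finally,
\[
A\bu^\star-\bc=\lim_{k\to\infty}\frac{w^{(k+1)}-w^{(k)}}{\rho^{(k)}}=\bm0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part II]
If $\bd^{(k)}\to\bm0$, then Eqs.~\eqref{eq:key} and \eqref{eq:w} give $A^\T w^{(k)}\to-\nabla f(\bu^\star)$. Since $\bc=A\bu^\star$, the vectors $w^{(k)}-w^{(0)}$ lie in $\img(A)$, on which $A^\T$ is injective. Thus $w^{(k)}$ has a limit $w^\star$, and $(\bu^\star,w^\star)$ satisfies Eq.~\eqref{eq:kkt}.

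Conversely, suppose that $w^{(k)}\to w^\star$ and that $(\bu^\star,w^\star)$ satisfies Eq.~\eqref{eq:kkt}. Then $v^{(k)}\to w^\star$, and Eq.~\eqref{eq:key} gives $\bd^{(k)}\to\bm0$.
\end{proof}

This completes the proof of the convergence theorem. We turn to the supplementary result on the multipliers.

\begin{proof}[Proof of Proposition~\ref{pro:w}]
Let $V=\img(A)$, which contains $\bc$ by Part I. The component of $w^{(k)}$ orthogonal to $V$ is constant and does not enter $L_\rho$, so we may take it to be zero. Let $S$ be the restriction of $I-AZ^{-1}A^\T$ to $V$, and let $X^{(k)}=(w^{(k)},w^{(k-1)})\in V\times V$. Eliminating $\bd^{(k)}$ from Lemma~\ref{le:sweep} gives
\begin{equation}\label{eq:rec}
X^{(k+1)}=QX^{(k)}+e^{(k)},\qquad
Q=\begin{bmatrix}(1+\beta)S&-\beta S\\ I&0\end{bmatrix},\qquad
e^{(k)}=\begin{bmatrix}-AZ^{-1}\nabla f(\bu^{(k+1)})\\ \bm0\end{bmatrix}.
\end{equation}
This is the recursion of \cite[Proposition 2]{WZX} in other coordinates. By Part I, $e^{(k)}$ converges.

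Suppose that $Q$ has no eigenvalue of modulus one. Split Eq.~\eqref{eq:rec} along the spectral subspaces for $|\lambda|<1$ and $|\lambda|>1$, marked by the subscripts $-$ and $+$. Iterate forward in the first and backward in the second. Since $X^{(k)}$ is bounded,
\[
X_-^{(k)}=Q_-^kX_-^{(0)}+\sum_{i=0}^{k-1}Q_-^i\,e_-^{(k-1-i)},\qquad
X_+^{(k)}=-\sum_{i=0}^\infty Q_+^{-i-1}e_+^{(k+i)} .
\]
The matrix powers decay geometrically, so both expressions converge by dominated convergence.

It remains to show that the set $E$ of those $\beta>1$ for which $Q$ has an eigenvalue of modulus one is finite. First, $1$ is not an eigenvalue of $S$. Indeed, let $y\in V$ satisfy $Sy=y$, and put $p=Z^{-1}A^\T y$. Then $Ap=\bm0$, and $Z+Z^\T=A^\T A+b^2I$ gives
\[
b^2\|p\|^2=2p^\T Zp=2(Ap)^\T y=0 .
\]
Hence $A^\T y=\bm0$, and so $y=\bm0$.

Now let $\lambda$ be an eigenvalue of $Q$ with $|\lambda|=1$. Its eigenvector has the form $(\lambda y,y)$, with $((1+\beta)\lambda-\beta)Sy=\lambda^2y$. Thus $S$ has an eigenvalue $\sigma\notin\{0,1\}$ such that
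\[
\beta\sigma(\lambda-1)=\lambda(\lambda-\sigma).
\]
This forces $\lambda\ne1$, so the pair $(\sigma,\lambda)$ determines $\beta$. Since $\bar\lambda=1/\lambda$, the condition $\beta=\bar\beta$ becomes the cubic equation $\bar\sigma\lambda^2(\lambda-\sigma)=\sigma(\bar\sigma\lambda-1)$. Each eigenvalue of $S$ therefore contributes at most three values to $E$, and $S$ depends only on $A$.
\end{proof}

\subsection{Discussion}

\paragraph{Comparison with the original argument.}
The proof in Ref.~\cite{WZX} combines three formulas for the change of $L_\rho$ with a Hessian bound, convexity of the subproblems and a lower bound for $L_\rho$. It arrives at $\sum_k\|\bu^{(k+1)}-\bu^{(k)}\|^2<\infty$, which by itself does not imply convergence. The lower bound also needs control of the iterates, since for $0\le\nu<1$ the energy tends to $-\infty$ along every feasible line. The proof of Theorem~\ref{thm:main} uses none of these estimates. It requires only that each $A_j$ have full column rank and that $\nabla f$ be continuous with at most linear growth.

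\paragraph{Increasing penalty parameter.}
In Ref.~\cite{WZX}, stationarity is inferred from the statement that $\bu^\star$ minimizes the augmented Lagrangian in each block at $\rho=\infty$. That statement follows from Part I, but it holds at every feasible point, because changing a single block violates the constraint. It therefore gives no information about $\nabla f(\bu^\star)$. By Lemma~\ref{le:sweep}, the term lost in the limit is
\[
\nabla f(\bu^{(k+1)})+A^\T w^{(k+1)}=(A^\T A-Z)\bd^{(k)},
\]
the multi-block form of the dual residual of \cite[Sec.~3.3]{Boyd}. For related two-block methods, optimality or stationarity is obtained under the condition $\sum_k1/\rho^{(k)}=\infty$; see \cite[Theorem 2]{LCM} and \cite[Proposition 1]{MWRF}. Geometric growth violates this condition.

\section{Counterexample for the case of three Burgers vectors}\label{sec:counter}

We take the $\{111\}$ twist boundary in aluminum from \cite[Sec.~4.2]{WZX}, in units with $b=1$:
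\begin{equation}\label{eq:data}
\begin{gathered}
\bm b^{(1)}=(1,0,0)^\T,\qquad
\bm b^{(2)}=\bigl(\tfrac12,\tfrac{\sqrt3}2,0\bigr)^\T,\qquad
\bm b^{(3)}=\bigl(\tfrac12,-\tfrac{\sqrt3}2,0\bigr)^\T,\\
\bm a=(0,0,1)^\T,\quad \nu=0.347,\quad r_g=0.85,\quad \theta=\tfrac{\pi}{72}=2.5^\circ,\quad \epsilon=\tfrac{\theta^2}{400}.
\end{gathered}
\end{equation}

\begin{theorem}[Failure of assertions (c) and (d)]\label{thm:counter}
Fix $1<\beta\le\frac72$, and apply Algorithm~\ref{alg} to the data~\eqref{eq:data} with $\bu^{(0)}=\bm0$ and $w^{(0)}=\bm0$. For every sufficiently large $\rho^{(0)}$, the following statements hold.

(I) The multipliers are bounded. They converge if $\beta<\frac72$, and they do not converge if $\beta=\frac72$.

(II) There is no $w$ for which $(\bu^\star,w)$ is a stationary point of $L_\rho$, where $\bu^\star=\lim_k\bu^{(k)}$.
\end{theorem}

The simulations in Ref.~\cite{WZX} also start from zero, and their growth factor $\beta=1.001$ lies in this range. The analysis there asks only that the penalty parameter be large enough.

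\begin{proof}
Let $\rho^{(0)}\ge1$. The constants $C$ and $C_1$ below may depend on $\beta$, but not on $\rho^{(0)}$, $k$ or $n$.

\emph{Step 1: Reduction of the iteration.}
For the data~\eqref{eq:data},
\[
A_1=A_2+A_3,\qquad \ker A=\{(y,-y,-y):y\in\R^2\},\qquad
Z=\begin{bmatrix}1&0&0\\ \frac12&1&0\\ \frac12&-\frac12&1\end{bmatrix}\otimes I_2 .
\]
With $t=\theta/(3\sqrt3)$, define $\bar\bu$ by
\[
\bar\bu_1=(t,\theta)^\T,\qquad \bar\bu_2=(-4t,0)^\T,\qquad \bar\bu_3=(2t,0)^\T .
\]
Then $A\bar\bu=(0,-\theta,0,\theta,0,0)^\T=\bc$ and $\bar\bu_2+2\bar\bu_3=\bm0$. Put $z^{(k)}=(A_2-A_3)^\T w^{(k)}$ and
\begin{align*}
\phi(\bu)&=\nabla f_1(\bu_1)-\nabla f_2(\bu_2)-\nabla f_3(\bu_3),\\
\psi(\bu)&=\nabla f_1(\bu_1)+2\nabla f_2(\bu_2)-4\nabla f_3(\bu_3).
\end{align*}
Adding the block rows of Eq.~\eqref{eq:key} with weights $(-2,2,2)$, and then with weights $(1,2,-4)$, gives
\begin{align}
\bd_2^{(k)}+2\bd_3^{(k)}&=2\phi(\bu^{(k+1)}),\label{eq:drift}\\
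4\bigl(\bd_2^{(k)}-\bd_3^{(k)}\bigr)&=-\psi(\bu^{(k+1)})-3(A_2-A_3)^\T v^{(k)}.\notag
\end{align}
By Eq.~\eqref{eq:w}, $z^{(k+1)}=(A_2-A_3)^\T v^{(k)}+\frac32(\bd_2^{(k)}-\bd_3^{(k)})$. Therefore
\begin{equation}\label{eq:z}
8z^{(k+1)}+(1+\beta)z^{(k)}-\beta z^{(k-1)}=-3\psi(\bu^{(k+1)}),\qquad k\ge0 .
\end{equation}
Since $w^{(-1)}=\rho^{(0)}\bc/\beta$, the initial values are $z^{(-1)}=(-\sqrt3\,\theta\rho^{(0)}/\beta,0)^\T$ and $z^{(0)}=\bm0$. The last block row of Eq.~\eqref{eq:key}, together with Eq.~\eqref{eq:w}, gives
\begin{equation}\label{eq:last}
A_3^\T w^{(k)}=-\nabla f_3(\bu_3^{(k)}),\qquad k\ge1 .
\end{equation}
All $w^{(k)}$ lie in $\img(A)=\img[A_2,A_3]$. Hence $w^{(k)}$ is a fixed linear function of $z^{(k)}$ and $A_3^\T w^{(k)}$.

\emph{Step 2: A uniform bound on the iterates.}
The characteristic polynomial $8\lambda^2+(1+\beta)\lambda-\beta$ of Eq.~\eqref{eq:z} takes the values $7-2\beta$, $-\beta$ and $9$ at $\lambda=-1$, $0$ and $1$. It thus has one root in $(0,1)$ and one in $[-1,0)$, and the latter equals $-1$ only for $\beta=\frac72$. The homogeneous solutions are bounded, so variation of constants gives
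\[
\|z^{(k)}\|\le C\Bigl(\rho^{(0)}+\sum_{i=1}^k\|\psi(\bu^{(i)})\|\Bigr).
\]
Let $m_n=\max_{0\le k\le n}\|\bu^{(k)}\|$. By Lemma~\ref{le:growth} and Eq.~\eqref{eq:last},
\[
\|w^{(k)}\|\le C(k+2)(\rho^{(0)}+m_n),\qquad -1\le k\le n .
\]
By Eq.~\eqref{eq:key}, a bound of the same form holds for $\|\bd^{(k)}\|$ when $0\le k<n$. Dividing by $\rho^{(k)}=\rho^{(0)}\beta^k$ and summing, we obtain
\[
m_n\le\sum_{k<n}\|\bu^{(k+1)}-\bu^{(k)}\|\le C_1\Bigl(1+\frac{m_n}{\rho^{(0)}}\Bigr).
\]
Take $\rho^{(0)}\ge2C_1$. Then $m_n\le2C_1$, and the total length of the steps is at most $2C_1$. The iterates therefore converge, and they stay in a ball that does not depend on $\rho^{(0)}$. Since $\phi$ and $\psi$ are smooth,
\begin{equation}\label{eq:var}
\|\phi(\bu^{(k)})\|\le C,\qquad \sum_{k\ge0}\|\psi(\bu^{(k+1)})-\psi(\bu^{(k)})\|\le C .
\end{equation}

\emph{Step 3: Proof of Part I.}
If $\beta<\frac72$, both characteristic roots have modulus less than one, and the right side of Eq.~\eqref{eq:z} converges. Hence $z^{(k)}$ converges, and so does $w^{(k)}$ by Eq.~\eqref{eq:last}.

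If $\beta=\frac72$, set $\xi^{(k)}=16z^{(k)}-7z^{(k-1)}+3\psi(\bu^{(k)})$. Eq.~\eqref{eq:z} becomes
\[
\xi^{(k+1)}+\xi^{(k)}=3\bigl(\psi(\bu^{(k)})-\psi(\bu^{(k+1)})\bigr),
\]
so Eq.~\eqref{eq:var} gives $\|(-1)^k\xi^{(k)}-\xi^{(0)}\|\le C$. In particular, $z^{(k)}-\frac7{16}z^{(k-1)}$ is bounded in $k$, and hence so are $z^{(k)}$ and $w^{(k)}$. On the other hand, $\psi(\bm0)=\bm0$ gives $\xi^{(0)}=(2\sqrt3\,\theta\rho^{(0)},0)^\T$. For large $\rho^{(0)}$, the first component of $(-1)^k\xi^{(k)}$ is thus at least $1$ for all $k$. So $\xi^{(k)}$ does not converge, and neither does $w^{(k)}$.

\emph{Step 4: Proof of Part II.}
The multipliers are bounded, so $\bu^\star$ is feasible by Theorem~\ref{thm:main}. Write $\bu^\star=\bar\bu+(y,-y,-y)$. Dividing Eq.~\eqref{eq:drift} by $\rho^{(k)}$ and summing gives
\[
-3y=\bu_2^\star+2\bu_3^\star=2\sum_{k\ge0}\frac{\phi(\bu^{(k+1)})}{\rho^{(k)}} .
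\]
By Eq.~\eqref{eq:var}, $\|\bu^\star-\bar\bu\|\le C/\rho^{(0)}$. Since $A_1=A_2+A_3$, every solution of Eq.~\eqref{eq:kkt} satisfies $\phi(\bu)=\bm0$. By continuity, it suffices to show that $\phi(\bar\bu)\ne\bm0$.

We evaluate the second component of Eq.~\eqref{eq:grad}. At each $\bar\bu_j$ we have
\[
s^2\le\bigl(\tfrac{28}{27}+\tfrac1{400}\bigr)\theta^2<1.04\,\theta^2,
\]
so $s<0.05$ and $\Lambda>2$. For $j=1$, we have $\ell_1=(0,1)^\T$, $q=\theta/s>0$ and $q^2>0.9$. Then $1+\nu q^2-2\nu>0.6$, and the second component of $\nabla f_1(\bar\bu_1)$ is
\[
q\bigl[(1+\nu q^2-2\nu)\Lambda-1+\nu q^2\bigr]>q\,(0.6\cdot2-1)>0 .
\]
For $j=2,3$, we have $\ell_2=(-\frac{\sqrt3}2,\frac12)^\T$ and $\ell_3=(\frac{\sqrt3}2,\frac12)^\T$. Thus $\ell_2^\T\bar\bu_2=2\theta/3$ and $\ell_3^\T\bar\bu_3=\theta/3$, so $q>0$ in both cases. The second component of $\nabla f_j(\bar\bu_j)$ is then $-\nu q\Lambda<0$. Hence the second component of $\phi(\bar\bu)$ is positive.
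\end{proof}

\begin{remark}[The stability condition does not restore stationarity]
The spectral condition of \cite[Proposition 2]{WZX} implies that $Q$ in Eq.~\eqref{eq:rec} has spectral radius less than one. Assume this, for any $J$, and start from $w^{(0)}=\bm0$ and a feasible $\bu^{(0)}$ with $\nabla f(\bu^{(0)})\notin\img(A^\T)$. Then $X^{(0)}=\bm0$. With $m_n$ as in Step 2, Eqs.~\eqref{eq:rec} and \eqref{eq:key} give
\[
\max_{k\le n}\|w^{(k)}\|\le C(1+m_n),\qquad
m_n-\|\bu^{(0)}\|\le\sum_{k<n}\|\bu^{(k+1)}-\bu^{(k)}\|\le\frac{C(1+m_n)}{\rho^{(0)}} .
\]
For large $\rho^{(0)}$, the multipliers are therefore bounded and $\|\bu^\star-\bu^{(0)}\|=O(1/\rho^{(0)})$. So $\nabla f(\bu^\star)\notin\img(A^\T)$, and (d) fails again.
\end{remark}

\section{Conclusions}\label{sec:concl}

When the multipliers are bounded, the modified ADMM converges geometrically to a point that satisfies Frank's formula. This follows directly from the triangular form of its first-order conditions. The limit need not be stationary, and for finitely many growth factors the multipliers can oscillate. The full conclusion of \cite[Theorem 1]{WZX} holds exactly when $\rho^{(k)}(\bu^{(k+1)}-\bu^{(k)})\to\bm0$. The counterexample does not contradict the computations in Ref.~\cite{WZX}, whose stopping rule tests approximate stationarity directly. It shows that this test is needed, because small steps and a small constraint residual can also occur at a nonstationary point.

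\begin{thebibliography}{9}

\bibitem{Boyd}
S. Boyd, N. Parikh, E. Chu, B. Peleato, J. Eckstein: Distributed optimization and statistical learning via the alternating direction method of multipliers. Found. Trends Mach. Learn. \textbf{3}, 1--122 (2011).

\bibitem{CWE}
S. H. Chan, X. Wang, O. A. Elgendy: Plug-and-play ADMM for image restoration: fixed-point convergence and applications. IEEE Trans. Comput. Imaging \textbf{3}, 84--98 (2017). arXiv:1605.01710.

\bibitem{CHYY}
C. Chen, B. He, Y. Ye, X. Yuan: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent. Math. Program. \textbf{155}, 57--79 (2016).

\bibitem{GC}
R. G. Gavaskar, K. N. Chaudhury: On the proof of fixed-point convergence for plug-and-play ADMM. arXiv:1910.14325 (2019).

\bibitem{LCM}
Z. Lin, M. Chen, Y. Ma: The augmented Lagrange multiplier method for exact recovery of corrupted low-rank matrices. arXiv:1009.5055 (2010).

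\bibitem{MWRF}
S. Magn\'usson, P. C. Weeraddana, M. G. Rabbat, C. Fischione: On the convergence of alternating direction Lagrangian methods for nonconvex structured optimization problems. arXiv:1409.8033 (2014).

\bibitem{WYZ}
Y. Wang, W. Yin, J. Zeng: Global convergence of ADMM in nonconvex nonsmooth optimization. J. Sci. Comput. \textbf{78}, 29--63 (2019).

\bibitem{WZX}
Y. Wu, L. Zhang, Y. Xiang: A convergent ADMM algorithm for grain boundary energy minimization. arXiv:2412.17058 (2024). Numbering follows the version in which Proposition 2 is the stability condition for the multipliers.

\bibitem{ZGX}
L. Zhang, Y. Gu, Y. Xiang: Energy of low angle grain boundaries based on continuum dislocation structure. Acta Mater. \textbf{126}, 11--24 (2017). arXiv:1610.04318.

\end{thebibliography}

\end{document}
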